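# The Exact Limits of EXP3++ and of Importance Weighting in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the stochastic regret of the EXP3++ algorithm can be reduced by the choice of exploration. Every exploration rule has regret at least $(1-o(1))\sum_a \Delta(a)\ln t/I_a$. The divergence $I_a$ is strictly smaller than the Lai–Robbins one, and for Bernoulli losses it is the Kullback–Leibler divergence between Poisson distributions. The same lower bound holds for Tsallis-INF and other algorithms that follow importance-weighted loss estimates. We construct an exploration rule that attains it exactly and keeps the adversarial guarantee. For the parametrization of Seldin and Lugosi (2017) we show that the $(\ln t)^2$ rate is tight and that its constant $\beta=256$ can be lowered to $1/2$. Below $1/2$ the regret can be polynomial.

## 1 Introduction

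One bandit algorithm can have polylogarithmic regret on i.i.d. losses and regret of order $\sqrt t$, up to logarithmic factors, on arbitrary losses (Bubeck and Slivkins, 2012; Auer and Chiang, 2016). Most algorithms with this property are built on importance-weighted estimates of the losses. We ask how small the stochastic regret of such an algorithm can be.

There are two main ways to make these algorithms exploit i.i.d. losses. The first keeps the exponential weights of EXP3 (Auer et al., 2002) and explores each arm at its own rate. This is the EXP3++ algorithm of Seldin and Slivkins (2014). Seldin and Lugosi (2017) set the rates using unweighted gap estimates and obtained regret of order $\sum_a(\ln t)^2/\Delta(a)$. They doubted that EXP3++ could reach $\ln t$, and asked whether the factors $1/\Delta(a)$ could be refined into divergences, as in kl-UCB (Cappé et al., 2013). Pogodin and Lattimore (2019) obtained related upper bounds for adversarial losses with a gap.

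The second way replaces exponential weights by another playing rule (Wei and Luo, 2018; Zimmert and Seldin, 2021; Honda et al., 2023). It achieves regret of order $\ln t$, so the remaining question is the leading constant. Ito et al. (2022) come within a factor of about two of a variance-dependent lower bound by centering the loss estimates. Closest to our work, Riou and Honda (2027) find the exact constant of importance-weighted Tsallis-INF with two arms, in terms of the stationary law of a Markov process. Each of these results concerns a specific algorithm. We find the best constant over a whole class, for any number of arms.

Our starting point is that importance weighting is a form of betting. Suppose that the estimated cumulative loss of an arm exceeds that of the best arm by $W$, and that we play the arm with probability $1/(\lambda W)$. A play with loss $X$ multiplies $W$ by $1+\lambda X$. Meanwhile the losses of the best arm, whose mean is $\mu^*$, reduce $\ln W$ by about $\lambda\mu^*$ per play. Each play therefore adds about $\mathbb E\ln(1+\lambda X)-\lambda\mu^*$ to $\ln W$, and $\ln W$ has to reach $\ln t$. The choice of $\lambda$ is a log-optimal betting problem in the sense of Kelly (1956), and its value governs both our lower and our upper bound.

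The results and their scope are as follows.

- **(+)** We prove a lower bound for EXP3++ with any exploration rule. It extends to other regularizers, perturbations and learning rates. It strictly exceeds the Lai–Robbins bound, by a factor that can be arbitrarily large.
- **(+)** We give a rule with which EXP3++ attains the bound. On no instance does an algorithm covered by the lower bound have a smaller leading constant.
- **(+)** We show that the parametrization of Seldin and Lugosi has a sharp transition between regret of order $(\ln t)^2$ and polynomial regret, and we find the polynomial exponent. Exact knowledge of the gaps would not change this.
- **(−)** The stochastic results are asymptotic. The lower bound does not apply to centered, or reduced-variance, loss estimates.

Sections 2 and 3 give the setting and the background. Sections 4–6 state the results, Sections 7–10 prove them, and Section 11 discusses what remains open.

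## 2 Problem Setting

There are $K\ge2$ arms. In round $t$ the algorithm draws an arm $A_t$ from a distribution $p_t$ determined by the past, and observes its loss $\ell_t^{A_t}\in[0,1]$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and $N_t(a)$ for the number of plays of $a$ in the first $t$ rounds. The regret is
$$R(t)=\mathbb E\sum_{s\le t}\ell_s^{A_s}-\min_a\mathbb E\sum_{s\le t}\ell_s^a .$$

**Adversarial regime.** The losses are arbitrary and fixed in advance.

**Stochastic regime.** The losses are independent, and those of arm $a$ have the law $\nu_a$ of a random variable $X_a$ with mean $\mu(a)$. Let $\mu^*=\min_a\mu(a)$ and $\Delta(a)=\mu(a)-\mu^*$, so that $R(t)=\sum_a\Delta(a)\mathbb E N_t(a)$. We write $a^*$ for a best arm, which need not be unique. Throughout, we assume that some arm is suboptimal and that $\mu^*>0$. The latter only excludes arms that never incur a loss.

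The letter $C$ denotes constants that may depend on the instance and on fixed parameters, but not on time. Their values may change from line to line.

## 3 Known Results

Let $\eta_t=\frac12\sqrt{\ln K/(tK)}$. An *exploration rule* is any choice of numbers $\xi_t(a)\in[0,\infty]$ determined by the first $t-1$ rounds.

> **Algorithm 1: EXP3++.** Start with $\tilde L_0(a)=0$. In round $t=1,2,\dots$:
>
> 1. Set $\varepsilon_t(a)=\min\{1/(2K),\ \eta_t,\ \xi_t(a)\}$.
> 2. Set $\rho_t(a)=e^{-\eta_t\tilde L_{t-1}(a)}\big/\sum_b e^{-\eta_t\tilde L_{t-1}(b)}$.
> 3. Draw $A_t$ from $p_t(a)=\big(1-\sum_b\varepsilon_t(b)\big)\rho_t(a)+\varepsilon_t(a)$.
> 4. Set $\tilde\ell_t^a=\ell_t^a\mathbb 1\{A_t=a\}/p_t(a)$ and $\tilde L_t(a)=\tilde L_{t-1}(a)+\tilde\ell_t^a$.

**Theorem 1** (Seldin and Slivkins, 2014). *With any exploration rule, EXP3++ satisfies $R(t)\le4\sqrt{Kt\ln K}$ for all $t$ in the adversarial regime.*

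Seldin and Lugosi (2017) use the rule
$$\xi_t(a)=\frac{\beta\ln t}{t\,\hat\Delta_t(a)^2},\qquad \hat\Delta_t(a)=\Big(\mathrm{LCB}_t(a)-\min_b\mathrm{UCB}_t(b)\Big)_+, \tag{1}$$
with $\xi_t(a)=\infty$ when $\hat\Delta_t(a)=0$. The confidence bounds are the sample mean of the arm plus or minus $\sqrt{\ln(Kt^\alpha)/(2N_{t-1}(a))}$, clipped to $[0,1]$. We give an unplayed arm the interval $[0,1]$ in place of their initial pass through the arms. For $\alpha=3$ and $\beta=256$ they bound the stochastic regret by $O(\sum_a(\ln t)^2/\Delta(a))+\tilde O(\sum_aK/\Delta(a)^3)$, with sums over suboptimal arms.

The benchmark for purely stochastic algorithms is $\sum_{a:\Delta(a)>0}\Delta(a)\ln t/\mathrm{KL}_a$, where
$$\mathrm{KL}_a=\inf\{\mathrm{KL}(\nu_a\|\nu'):\ \nu'\text{ is a law on }[0,1]\text{ with mean below }\mu^*\}.$$
It is an asymptotic lower bound for algorithms whose regret is subpolynomial on every instance (Lai and Robbins, 1985; Burnetas and Katehakis, 1996), and it is attainable (Honda and Takemura, 2010).

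## 4 A Lower Bound for Importance-Weighted Algorithms

For a suboptimal arm $a$ and $m>0$ define
$$I_a(m)=\sup_{\lambda\ge0}\big\{\mathbb E\ln(1+\lambda X_a)-\lambda m\big\},\qquad I_a=I_a(\mu^*).$$
The function $I_a(\cdot)$ is finite and convex, hence continuous. The function
$$G_a(\lambda)=\mathbb E\ln(1+\lambda X_a)-\lambda\mu^*$$
is strictly concave, and its derivative decreases from $\Delta(a)$ to $-\mu^*$. It therefore has a unique maximizer $\lambda_a^*\in(0,\infty)$, and $I_a=G_a(\lambda_a^*)>0$.

In this section and in Section 8 we allow more general estimates,
$$\tilde\ell_t^a=\omega_t\,\ell_t^a\,\mathbb 1\{A_t=a\},\qquad \tilde L_t(a)=\sum_{s\le t}\tilde\ell_s^a .$$
The weight $\omega_t$ may be randomized. We require that its mean, given the past, $A_t$ and the current losses, is at most $1/p_t(A_t)$. We also require that $\omega_t\ge\underline\omega_t$ for a deterministic sequence $\underline\omega_t\in[0,1]$ tending to one. This includes exact importance weights, implicit exploration with a vanishing parameter (Neu, 2015), and geometric resampling (Neu and Bartók, 2016).

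**Theorem 2.** *Fix a stochastic instance and suppose that one of the following holds.*

1. *The algorithm is EXP3++ with an arbitrary exploration rule.*
2. *The algorithm has sublinear regret against its own estimates: for every arm $a$, almost surely, $\limsup_t\frac1t\big(\sum_{s\le t}\ell_s^{A_s}-\tilde L_t(a)\big)\le0$.*
3. *The best arm is unique, and for some $p_0>0$ the minimizers of $\tilde L_{t-1}$ have total probability at least $p_0$ in every round $t$.*

*Then*
$$\liminf_{t\to\infty}\frac{R(t)}{\ln t}\ \ge\ \sum_{a:\Delta(a)>0}\frac{\Delta(a)}{I_a}.$$

The proof is in Section 8. It involves only one instance, so the bound holds even for an algorithm tuned with knowledge of the loss distributions.

With a unique best arm, condition 3 holds with $p_0=1/K$ for follow-the-regularized-leader with any symmetric strictly convex regularizer, including Tsallis-INF. It also holds for follow-the-perturbed-leader with i.i.d. continuous perturbations. The learning rate may be any data-dependent sequence, and mixing in exploration of total mass at most $1/2$ only halves $p_0$.

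The next proposition, proved in Appendix A, compares the bound with the stochastic benchmark.

**Proposition 3.** *For every suboptimal arm, $I_a<\mathrm{KL}_a$ and*
$$\frac{2\mu^*\mu(a)}{\Delta(a)}\le\frac{\Delta(a)}{I_a}\le\frac{2\,\mathbb E X_a^2}{\Delta(a)} .$$
*If $X_a$ is Bernoulli, then*
$$I_a=\mu(a)\ln\frac{\mu(a)}{\mu^*}-\mu(a)+\mu^*,\qquad \frac1{1-\mu^*}\le\frac{\mathrm{KL}_a}{I_a}\le\frac1{1-\mu(a)} .$$

In the Bernoulli case, $I_a$ is the divergence between Poisson distributions with means $\mu(a)$ and $\mu^*$. As an example, let the loss be zero when a user clicks and one otherwise, with all click rates at most 1%. Every algorithm covered by Theorem 2 then has asymptotically at least 100 times the regret of kl-UCB.

## 5 An Optimal Parametrization of EXP3++

Define
$$u_t=\sqrt{1+\ln t},\qquad D_t(a)=\tilde L_t(a)-\min_b\tilde L_t(b),\qquad W_t(a)=D_{t-1}(a)+t^{2/3}.$$
Let $\hat\nu_{t,a}$ be the unweighted empirical law of the losses observed from arm $a$ before round $t$. If there are none, take the point mass at one. Let $\hat\mu_t^*$ be the smallest of the means of these laws. Let $\hat\lambda_t(a)$ be the smallest maximizer over $[1/u_t,u_t]$ of
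$$\hat G_{t,a}(\lambda)=\int\ln(1+\lambda x)\,\hat\nu_{t,a}(dx)-\lambda\hat\mu_t^* .$$

**Theorem 4.** *With the exploration rule*
$$\xi_t(a)=\max\left\{\frac1{\hat\lambda_t(a)W_t(a)},\ \frac{t}{u_tW_t(a)^2},\ \frac1{t\,u_t}\right\}, \tag{2}$$
*EXP3++ satisfies $R(t)\le4\sqrt{Kt\ln K}$ in the adversarial regime. In the stochastic regime it satisfies*
$$\lim_{t\to\infty}\frac{R(t)}{\ln t}=\sum_{a:\Delta(a)>0}\frac{\Delta(a)}{I_a}.$$

The proof is in Section 9. The first term of (2) is the estimated log-optimal bet. The second protects against bad estimates and runs of bad luck, and the third ensures that the estimates converge. By Proposition 3, for Bernoulli losses the constant is within a factor $1/(1-\max_a\mu(a))$ of the Lai–Robbins constant. This factor tends to one as the mean losses become small.

Several ingredients have precedents. Probabilities inversely proportional to an estimated gap appear in Abe and Long (1999) and in log-barrier algorithms (Wei and Luo, 2018; Ito et al., 2022). The second term of (2) is a vanishing multiple of the inverse-square probabilities of Tsallis-INF. Zhan et al. (2026) and Riou and Honda (2027) analyze Tsallis-INF through Lyapunov functions of the importance-weighted gap. Our proof ends with a self-bounding step in the spirit of Wei and Luo (2018) and Zimmert and Seldin (2021).

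## 6 The Limit of Parametrizations Based on Gap Estimates

Rule (2) responds to fluctuations of the importance-weighted estimates. Rule (1) settles to a schedule determined by the instance. We now show what such schedules cost.

Call a sequence of probabilities *negligible* if it is $O(t^{-n})$ for every $n$. On a given instance, call an exploration rule a *schedule with rates $c(a)$* if

- $c(a)=\infty$ for best arms and $0\le c(a)<\infty$ for the others, and
- for every arm $a$ and every neighborhood of $c(a)$ in $[0,\infty]$, the probability that $t\xi_t(a)/\ln t$ lies outside that neighborhood is negligible.

For a suboptimal arm $a$ and $m>0$ let
$$\phi_a(z)=\frac{\mathbb E[1-e^{-zX_a}]}{z},\qquad J_a(m)=\sup_{\lambda\ge0}\int_0^\lambda(\phi_a(z)-m)\,dz,\qquad J_a=J_a(\mu^*).$$
The function $\phi_a$ decreases from $\mu(a)$ to zero. Hence $J_a(\cdot)$ is finite, convex and continuous.

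**Theorem 5.** *Run EXP3++ with a schedule, and let $\gamma=\min_{a:\Delta(a)>0}c(a)J_a$. If $\gamma<1/2$, then*
$$R(t)=t^{1/2-\gamma+o(1)}.$$
*If $\gamma>1/2$, then*
$$R(t)=\Big(\frac12\sum_{a:\Delta(a)>0}c(a)\Delta(a)+o(1)\Big)(\ln t)^2 .$$

**Corollary 6.** *Run EXP3++ with rule (1), for any $\alpha\ge0$ and $\beta>0$. If $\beta\ge1/2$, then on every instance*
$$R(t)=\Big(\frac\beta2+o(1)\Big)\sum_{a:\Delta(a)>0}\frac{(\ln t)^2}{\Delta(a)} .$$
*If $\beta<1/2$, then for every $\epsilon>0$ there is a two-armed instance with constant losses on which $R(t)\ge t^{1/2-\beta-\epsilon}$ for all large $t$. Both statements remain true if $\hat\Delta_t(a)$ is replaced by the true gap.*

The proofs are in Section 10. They show that the importance-weighted gap of some suboptimal arm collapses around time $t$ with probability about $t^{-\gamma}$, and that a collapse costs about $\sqrt t$.

## 7 Auxiliary Lemmas

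This section concerns Algorithm 1 with an arbitrary exploration rule in the stochastic regime. Let
$$r_t=\sum_a\rho_t(a)\Delta(a),\qquad \Gamma(t)=\sum_{s\le t}\mathbb E r_s .$$
By line 3 of the algorithm,
$$0\le R(t)-\sum_a\Delta(a)\sum_{s\le t}\mathbb E\varepsilon_s(a)\le\Gamma(t). \tag{3}$$
The *leader* $b_t$ is the minimizer of $\tilde L_{t-1}$ with the smallest index. Since $p_t\ge\rho_t/2$ and $\rho_t(b_t)\ge1/K$, we have $\tilde\ell_t^{b_t}\le2K$.

Set $\kappa=2\sqrt{K\ln K}$ and
$$\Phi_t=-\frac1{\eta_{t+1}}\ln\sum_be^{-\eta_{t+1}\tilde L_t(b)}.$$
Define $\Phi_t^*$ in the same way, with the sum restricted to best arms. The following standard estimates are proved in Appendix B.

**Lemma 7.** *We have $\Phi_t\le\min_a\tilde L_t(a)$ and $\Phi_t-\Phi_{t-1}\le2$. Moreover,*
$$\mathbb E_t[\Phi_t-\Phi_{t-1}]\ge\mu^*+r_t-\kappa/\sqrt t,\qquad \mathbb E_t[\Phi_t^*-\Phi_{t-1}^*]\le\mu^* .$$
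*For each $\epsilon>0$, $\ \mathbb P\{\min_a\tilde L_t(a)<(\mu^*-\epsilon)t\}\le Ce^{-t/C}$.*

The next lemma charges only $O(1/\sqrt t)$ for a round in which a suboptimal arm is close to the leader. It is the source of the threshold $1/2$ in Theorem 5.

**Lemma 8.** *For all $T$,*
$$\Gamma(T)\le C+\kappa\sum_{a:\Delta(a)>0}\ \sum_{t\le T}\frac{\mathbb P\{D_{t-1}(a)\le t^{2/3}\}}{\sqrt t}.$$

*Proof.* Let $U_t=\Phi_t^*-\Phi_t\ge0$. By Lemma 7, in every round
$$r_t+\mathbb E_tU_t-U_{t-1}\le\kappa/\sqrt t. \tag{4}$$
Suppose that $D_{t-1}(a)>t^{2/3}$ for all suboptimal $a$. Then $b_t$ is a best arm, and $\tilde L_t(a)-\tilde L_t(b_t)\ge t^{2/3}-2K$ for all suboptimal $a$. Using $\ln(1+z)\le z$, we obtain
$$r_t\le Ke^{-\eta_tt^{2/3}},\qquad U_t\le\frac K{\eta_{t+1}}e^{-\eta_{t+1}(t^{2/3}-2K)}.$$
In such rounds the left side of (4) is thus bounded by a summable deterministic sequence. Use (4) in the other rounds, take expectations, and sum over $t$. ∎

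The last lemma, proved in Appendix C, controls unweighted averages.

**Lemma 9.** *Suppose that $p_s(a)\ge q_s$ for deterministic numbers $q_s\ge0$, and let $Q=\sum_{s<t}q_s$. Fix $\epsilon>0$ and a measurable $f:[0,1]\to[0,1]$. With probability at least $1-Ce^{-Q/C}$, we have $N_{t-1}(a)\ge Q/2$ and $|\int f\,d\hat\nu_{t,a}-\mathbb Ef(X_a)|\le\epsilon$.*

## 8 Proof of Theorem 2

We first show that the estimate of a suboptimal arm must grow at rate almost $\mu^*$. We then count the plays needed to sustain this growth.

We may assume that the limit inferior is finite, and we let $t\to\infty$ along a sequence attaining it. Fix a suboptimal arm $a$ and $0<\epsilon<\mu^*/3$. Put $t_0=\lceil(\ln t)^2\rceil$ and
$$\mathcal E=\{\tilde L_s(a)\ge(\mu^*-\epsilon)s\ \text{ for all } t_0\le s\le t\}.$$

**Step 1: $\mathbb P(\mathcal E)\to1$.** Under condition 1 this follows from Lemma 7 and a union bound.

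Under condition 2, the martingale strong law gives $\liminf_s\frac1s\sum_{r\le s}\ell_r^{A_r}\ge\mu^*$ almost surely. Hence $\liminf_s\tilde L_s(a)/s\ge\mu^*$ almost surely, which suffices.

Under condition 3, let $S$ count the rounds $s\le t$ with $A_s\ne a^*$. Let $S'$ count the rounds $s\le t$ in which $a^*$ does not minimize $\tilde L_{s-1}$. Then $p_0\mathbb ES'\le\mathbb ES=O(\ln t)=o(t_0)$. For $r\le t$ we also have
$$\tilde L_r(a^*)\ge\sum_{s\le r}\underline\omega_s\ell_s^{a^*}-S.$$
By the strong law and Markov's inequality, with probability tending to one,
$$S'<\epsilon t_0/2-1\quad\text{and}\quad\tilde L_r(a^*)\ge(\mu^*-\epsilon/2)r\ \text{ for all }r\in[t_0/2,t].$$
Suppose that these inequalities hold and that $\mathcal E$ fails at time $s$. For every integer $r\in[(1-\epsilon/2)s,\,s-1]$,
$$\tilde L_r(a)\le\tilde L_s(a)<(\mu^*-\epsilon)s\le(\mu^*-\epsilon/2)r\le\tilde L_r(a^*).$$
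This gives $S'\ge\epsilon s/2-1$, a contradiction.

**Step 2: The growth obtained from one play.** Let $m=\mu^*-2\epsilon$ and $M_s=\tilde L_s(a)-ms$. Let $\sigma$ be the first $s\in[t_0,t]$ with $M_s<\epsilon s$, or $t$ if there is none. Take $t$ so large that $\epsilon t_0\ge1+1/\epsilon$.

For $t_0<s\le\sigma$, put $V=M_{s-1}-m\ge1/\epsilon$. Then $M_s=V+\tilde\ell_s^a\ge1$. By the inequality $\ln(1+z)\ge z-z^2$ for $z\ge0$,
$$\ln M_s-\ln M_{s-1}=\ln\Big(1+\frac{\tilde\ell_s^a}V\Big)-\ln\Big(1+\frac mV\Big)\le\ln\Big(1+\frac{\tilde\ell_s^a}V\Big)-\frac{m-\epsilon}V .$$
If $p_s(a)>0$, set $\lambda=1/(p_s(a)V)$. Applying Jensen's inequality to the weight $\omega_s$ gives
$$\mathbb E_s[\ln M_s-\ln M_{s-1}]\le p_s(a)\big(\mathbb E\ln(1+\lambda X_a)-\lambda(m-\epsilon)\big)\le p_s(a)\,I_a(\mu^*-3\epsilon).$$
If $p_s(a)=0$, the increment is negative and the final bound still holds.

**Step 3: A lower bound for $\mathbb EN_t(a)$.** Write $\ln^+z=\ln\max\{z,1\}$. Summing up to the bounded stopping time $\sigma$ yields
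$$I_a(\mu^*-3\epsilon)\,\mathbb EN_t(a)\ge\mathbb E\ln^+M_\sigma-\mathbb E\ln^+M_{t_0}.$$
On $\mathcal E$ we have $\sigma=t$ and $M_t\ge\epsilon t$. By Jensen's inequality, $\mathbb E\ln^+M_{t_0}\le\ln(1+\mathbb E\tilde L_{t_0}(a))\le\ln(1+t_0)$. Therefore
$$I_a(\mu^*-3\epsilon)\,\mathbb EN_t(a)\ge\mathbb P(\mathcal E)\ln(\epsilon t)-\ln(1+t_0)=(1-o(1))\ln t .$$
Let $\epsilon\downarrow0$, multiply by $\Delta(a)/I_a$, and sum over the suboptimal arms. ∎

## 9 Proof of Theorem 4

By Theorems 1 and 2, only the stochastic upper bound remains. We show that the growth of a potential close to $\ln W_t(a)$ pays for the exploration of arm $a$.

In Steps 1–3 we fix a suboptimal arm $a$ and drop it from the notation. Put $w_t=t/u_t$ and
$$\lambda_t=\min\{\hat\lambda_t,\ W_t/w_t\},\qquad x_t=\frac1{\lambda_tW_t}=\max\Big\{\frac1{\hat\lambda_tW_t},\ \frac{w_t}{W_t^2}\Big\}.$$
Thus $\xi_t=\max\{x_t,1/(tu_t)\}$. Since $W_t\ge t^{2/3}$, the numbers $x_t$ are bounded by a constant. Below, "large $t$" always refers to a deterministic threshold.

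**Step 1: Control of $\hat\lambda_t$.** Fix $0<k<I_a$. Choose $0<\lambda_-<\lambda^*$ with $G(\lambda_-)>k$, and set $B=2k/G'(\lambda_-)$. Since $G'(\lambda^*)=0$, we can choose $\lambda_+>\lambda^*$ such that
$$\min\{G(\lambda_-),G(\lambda_+)\}+BG'(\lambda_+)>k. \tag{5}$$
Let $\mathcal B_t=\{\hat\lambda_t\notin[\lambda_-,\lambda_+]\}$. For large $t$, concavity excludes $\mathcal B_t$ whenever $\hat G_t'(\lambda_-)>0>\hat G_t'(\lambda_+)$.

The derivative $\hat G'_t(\lambda)$ is the sample mean of $X/(1+\lambda X)\in[0,1]$ minus $\hat\mu_t^*$. Both inequalities therefore hold when these two sample means, and the sample means of all arms, are within a fixed tolerance of their expectations. For large $s$ every arm has probability at least $1/(su_s)$, and $\sum_{s<t}1/(su_s)=2u_t+O(1)$. Lemma 9 gives $\mathbb P(\mathcal B_t)\le Ce^{-u_t/C}$, and hence
$$\sum_t\frac{u_t^3}t\,\mathbb P(\mathcal B_t)<\infty. \tag{6}$$

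**Step 2: The drift of the potential.** Define
$$f_t(z)=\ln z-Bw_t/z,\qquad d_t=\mathbb E_tf_{t+1}(W_{t+1})-f_t(W_t).$$
The function $f_t$ is increasing and concave. Write $W=W_t$ and $y=\tilde\ell_t^{b_t}\in[0,2K]$. Then $W_{t+1}\ge W+\tilde\ell_t^a-y$, which is at least $W/2$ for large $t$. Using $w_{t+1}-w_t\le1/u_t$ and concavity, we obtain
$$f_{t+1}(W_{t+1})-f_t(W)\ge\big[f_t(W+\tilde\ell_t^a)-f_t(W)\big]-y\,f_t'(W-2K)-\frac{2B}{u_tW}. \tag{7}$$
Moreover,
$$f_t'(W-2K)\le(1-2Kt^{-2/3})^{-2}\Big(\frac1W+\frac{Bw_t}{W^2}\Big)=O(t^{-1/3}).$$
In particular $d_t\ge-1$ for large $t$, whichever arm is the leader.

Let $\lambda=1/(p_t(a)W)$. The conditional mean of the bracket in (7) equals
$$\frac1W\cdot\frac{\mathbb E\ln(1+\lambda X)}\lambda+\frac{Bw_t}{W^2}\,\mathbb E\frac X{1+\lambda X}.$$
If the leader is a best arm, then $\mathbb E_ty=\mu^*$. In that case there is a deterministic positive sequence $\theta_t\to0$ such that
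$$d_t\ge\frac1W\Big(\frac{G(\lambda)}\lambda-\theta_t\Big)+\frac{Bw_t}{W^2}\big(G'(\lambda)-\theta_t\big). \tag{8}$$
Both $G(\lambda)/\lambda$ and $G'(\lambda)$ are decreasing, and $G(\lambda)/\lambda\ge G'(\lambda)\ge-1$. For large $t$ we have $p_t(a)\ge\min\{\eta_t,x_t\}$ and $\eta_tt^{2/3}\ge1/\lambda_-$, so
$$\lambda\le\max\{\lambda_-,\lambda_t\}. \tag{9}$$

**Step 3: The drift pays for exploration.** We claim that for large $t$,
$$kx_t\le d_t+C\,\frac{u_t^3}t\,\mathbb 1\{\mathcal B_t\}+C\,\mathbb 1\{\Delta(b_t)>0\}. \tag{10}$$
If the leader is suboptimal, this holds because $x_t$ is bounded and $d_t\ge-1$. Otherwise there are three cases.

*Case 1: $W\le\lambda_-w_t$.* By (9), $\lambda\le\lambda_-$. Once $\theta_t\le G'(\lambda_-)/2$, inequality (8) gives $d_t\ge kw_t/W^2$. Outside $\mathcal B_t$ we have $x_t=w_t/W^2$. On $\mathcal B_t$ we have
$$x_t\le\max\Big\{\frac{u_t}W,\frac{w_t}{W^2}\Big\}\le\frac{w_t}{W^2}+\frac{u_t^2}{w_t},$$
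because the first term in the maximum is the larger one only if $W\ge w_t/u_t$. Since $u_t^2/w_t=u_t^3/t$, inequality (10) follows.

*Case 2: $W>\lambda_-w_t$ and $\mathcal B_t$ does not occur.* Now $\lambda_t\in[\lambda_-,\lambda_+]$ and $\lambda\le\lambda_t$. We also have $1/W=\lambda_tx_t$, $\ w_t/W^2\le x_t$ and $G'(\lambda_+)<0$. Thus (8) gives
$$d_t\ge x_t\big(G(\lambda_t)+BG'(\lambda_+)-(\lambda_++B)\theta_t\big).$$
By (5) and concavity of $G$, this is at least $kx_t$ for large $t$.

*Case 3: $W>\lambda_-w_t$ and $\mathcal B_t$ occurs.* Here $x_t\le Cu_t/w_t$, and (8) gives $d_t\ge-C/w_t$. Again (10) holds.

**Step 4: Control of the regret.** Let $S_a(T)=\sum_{t\le T}\mathbb Ex_t(a)$, and fix a number $k_a\in(0,I_a)$ for each suboptimal arm. We sum (10) in expectation. The drifts telescope, and
$$\mathbb Ef_{T+1}(W_{T+1})\le\ln\mathbb EW_{T+1}\le\ln\big(T+(T+1)^{2/3}\big).$$
Since $r_t\ge\Delta(b_t)/K$, the expected number of rounds up to $T$ with a suboptimal leader is at most $C\Gamma(T)$. Together with (6), this gives
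$$k_aS_a(T)\le\ln T+C+C\,\Gamma(T). \tag{11}$$

If $D_{t-1}(a)\le t^{2/3}$, then $x_t(a)\ge t^{-1/3}/(4u_t)$. Lemma 8 and Markov's inequality therefore imply
$$\Gamma(T)\le C+4\kappa\sum_{a:\Delta(a)>0}\ \sum_{t\le T}u_t\,t^{-1/6}\,\mathbb Ex_t(a).$$
Because $u_tt^{-1/6}\to0$, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that
$$\Gamma(T)\le C_\epsilon+\epsilon\sum_{a:\Delta(a)>0}S_a(T). \tag{12}$$

Substituting (12) with a small $\epsilon$ into (11) and summing over arms shows that each $S_a(T)$ is $O(\ln T)$. Then (12) gives $\Gamma(T)=o(\ln T)$, and (11) gives $\limsup_TS_a(T)/\ln T\le1/k_a$. Finally, $\sum_{t\le T}\mathbb E\varepsilon_t(a)\le S_a(T)+O(u_T)$. The theorem follows from (3) by letting $k_a\uparrow I_a$. ∎

## 10 Proofs of Theorem 5 and Corollary 6

For a schedule and a suboptimal arm, $\mathbb E\varepsilon_t(a)=(c(a)+o(1))\ln t/t$. Hence
$$\sum_{s\le t}\mathbb E\varepsilon_s(a)=\big(c(a)/2+o(1)\big)(\ln t)^2. \tag{13}$$
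We first bound $\Gamma(t)$ from above, and then prove the polynomial lower bound.

When $\gamma=0$ the upper bound follows from Theorem 1. For the next three paragraphs assume $\gamma>0$, and fix $0<\gamma'<\gamma$ and a suboptimal arm $a$. Choose $\epsilon\in(0,1)$, $c'\in(0,c(a))$ and $\lambda>0$ such that
$$c'\int_0^\lambda\big(\phi_a(z)-\mu^*-3\epsilon\big)\,dz>\gamma' .$$

**Control of the lower tail of $\tilde L_t(a)$.** For $\theta>0$,
$$\mathbb E_se^{-\theta\tilde\ell_s^a}=1-\theta\phi_a\big(\theta/p_s(a)\big)\le e^{-\theta\phi_a(\theta/p_s(a))}.$$
Therefore $\exp\big(\theta\sum_{s\le t}[\phi_a(\theta/p_s(a))-\tilde\ell_s^a]\big)$ has mean at most one.

Take $\theta=\lambda c'\ln t/t$. Except with negligible probability, $p_s(a)\ge c'\ln t/s$ for all $s\in(t/\ln t,\,t]$. On that event, monotonicity of $\phi_a$ gives
$$\theta\sum_{s\le t}\phi_a\big(\theta/p_s(a)\big)\ge\theta\sum_{t/\ln t<s\le t}\phi_a(\lambda s/t)=c'\ln t\,\Big(\int_0^\lambda\phi_a(z)\,dz+o(1)\Big).$$
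By Markov's inequality, $\mathbb P\{\tilde L_t(a)\le(\mu^*+3\epsilon)t\}=O(t^{-\gamma'})$.

**Control of the upper tail of $\tilde L_t(a^*)$.** Let $q=4\ln t/(\epsilon^2t)$ and $\theta=\epsilon q/2$. In a round with $p_s(a^*)\ge q$ we have $\theta\tilde\ell_s^{a^*}\le1$. The inequality $e^z\le1+z+z^2$ for $z\le1$ then gives $\mathbb E_se^{\theta\tilde\ell_s^{a^*}}\le e^{\theta\mu^*+\theta^2/q}$. Consequently,
$$\mathbb P\Big\{\sum_{s\le t}\tilde\ell_s^{a^*}\mathbb 1\{p_s(a^*)\ge q\}\ge(\mu^*+\epsilon)t\Big\}\le e^{-\epsilon^2qt/4}=\frac1t .$$
Since $c(a^*)=\infty$, all rounds in $(t^{1/4},t]$ satisfy $p_s(a^*)\ge q$, except with negligible probability. By Markov's inequality, the earlier rounds contribute $\epsilon t$ or more with probability $O(t^{-3/4})$. Hence $\mathbb P\{\tilde L_t(a^*)\ge(\mu^*+2\epsilon)t\}=O(t^{-3/4})$.

**Control of $\Gamma(t)$.** Since $D_t(a)\ge\tilde L_t(a)-\tilde L_t(a^*)$, the two tail bounds give
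$$\mathbb P\{D_t(a)\le(t+1)^{2/3}\}=O(t^{-\gamma'}+t^{-3/4}).$$
By Lemma 8, $\Gamma(t)=O(1)$ if $\gamma>1/2$, and $\Gamma(t)\le t^{1/2-\gamma+o(1)}$ otherwise. With (3) and (13), this proves the second statement of Theorem 5 and the upper bound in the first.

For the lower bound, let $\gamma<1/2$ and take a suboptimal arm $a$ with $c(a)J_a=\gamma$. Fix $0<\epsilon<\mu^*/7$ and a large $t$, and consider the rounds $s\in(\epsilon t,t]$. Put
$$Z_s=\tilde L_s(a)-\Phi_s\ge0,\qquad H=\sqrt t\,(\ln t)^2 .$$
Call round $s$ *near* if $Z_{s-1}\le H$, and *far* otherwise. Let $n$ be the number of near rounds. In a far round, $\rho_s(a)=e^{-\eta_sZ_{s-1}}\le t^{-2}$.

**Near rounds force plays.** Let $\psi(z)=(H-z)_+$ and $\delta_s=\Phi_s-\Phi_{s-1}$. By Lemma 7, $\delta_s\le2$ and $\mathbb E_s\delta_s\ge\mu^*/2$. Since $Z_s=Z_{s-1}-\delta_s$ unless $a$ is played,
$$\psi(Z_s)\ge\psi(Z_{s-1}-\delta_s)-(H+2)\,\mathbb 1\{A_s=a\}.$$
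The function $\psi$ is convex and nonincreasing, so
$$\mathbb E_s\psi(Z_{s-1}-\delta_s)\ge\psi(Z_{s-1}-\mu^*/2)\ge\psi(Z_{s-1})+\frac{\mu^*}2\,\mathbb 1\{s\text{ is near}\}.$$
Summing over $s$ and using $0\le\psi(Z_s)\le H$, we obtain
$$(H+2)\,\mathbb EN_t(a)\ge\frac{\mu^*}2\,\mathbb En-H. \tag{14}$$

**Far rounds may contribute little to the estimate.** Generate the actions from i.i.d. uniform variables $V_s$ on $[0,1]$, independent of the losses, so that $A_s=a$ exactly when $V_s\le p_s(a)$.

Suppose first that $c(a)>0$. Set
$$v=(1+\epsilon)c(a)\ln t,\qquad q_s=v/s,\qquad Y=\frac1t\sum_{\epsilon t<s\le t}\frac{\ell_s^a\,\mathbb 1\{V_s\le q_s\}}{q_s}.$$
Except with negligible probability, every far round satisfies $q_s/(1+2\epsilon)\le p_s(a)\le q_s$. The far rounds then contribute at most $(1+2\epsilon)tY$ to $\tilde L_t(a)$. On the event $\mathcal A=\{Y<\mu^*-6\epsilon\}$, this is at most $(\mu^*-4\epsilon)t$.

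The summands of $Y$ are independent, and $q_s\to0$ uniformly. For every real $\lambda$,
$$\frac1v\ln\mathbb Ee^{-\lambda vY}=\frac1v\sum_s\ln\Big(1-q_s\,\mathbb E\big[1-e^{-\lambda sX_a/t}\big]\Big)\ \longrightarrow\ -F(\lambda),$$
where
$$F(\lambda)=\int_\epsilon^1\mathbb E\big[1-e^{-\lambda zX_a}\big]\frac{dz}z .$$
The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) applies because this limit is finite and differentiable on $\mathbb R$. It states that for $y<m$,
$$\liminf_t\frac1v\ln\mathbb P\{Y<m\}\ge-\sup_{\lambda\in\mathbb R}\{F(\lambda)-\lambda y\}.$$
Take $m=\mu^*-6\epsilon$ and $y=\mu^*-7\epsilon$. The function $F$ is concave with $F'(0)=(1-\epsilon)\mu(a)>y$, so the supremum can be restricted to $\lambda\ge0$. There $F(\lambda)\le\int_0^\lambda\phi_a(z)\,dz$, so the supremum is at most $J_a(y)$. Thus
$$\mathbb P(\mathcal A)\ge t^{-\gamma_\epsilon-o(1)},\qquad\gamma_\epsilon=(1+\epsilon)c(a)J_a(\mu^*-7\epsilon).$$

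If $c(a)=0$, take instead $q_s=\epsilon\ln t/s$ and $\mathcal A=\{V_s>q_s\text{ for all }\epsilon t<s\le t\}$. The same probability bound holds with $\gamma_\epsilon=\epsilon\ln(1/\epsilon)$. Outside an event of negligible probability, the far rounds contribute nothing on $\mathcal A$.

In both cases $\gamma_\epsilon\to\gamma$ as $\epsilon\downarrow0$.

**Near rounds must make up the difference.** By Markov's inequality, the event $\{\tilde L_{\lfloor\epsilon t\rfloor}(a)\le2\epsilon t\}$ has probability at least $1/2$. It is independent of $\mathcal A$. By Lemma 7, $\tilde L_t(a)\ge(\mu^*-\epsilon)t$ except with negligible probability.

It follows that, with probability at least $t^{-\gamma_\epsilon-o(1)}$, the near rounds contribute at least $\epsilon t$ to $\tilde L_t(a)$. Whether a round is near is known before it starts, and $\mathbb E_s\tilde\ell_s^a\le1$. Therefore
$$\mathbb En\ge\mathbb E\sum_{s\text{ near}}\tilde\ell_s^a\ge t^{1-\gamma_\epsilon-o(1)}.$$
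Substituting into (14) and letting $\epsilon\downarrow0$ gives $R(t)\ge t^{1/2-\gamma-o(1)}$. This proves Theorem 5. ∎

**Proof of Corollary 6.** Since $\hat\Delta_t(a)\le1$, rule (1) gives every arm probability at least $\beta\ln t/t$ for large $t$. Apply Lemma 9 with $Q\sim\frac\beta2(\ln t)^2$. Except with negligible probability, all sample means are within any fixed tolerance of their expectations, and all confidence widths are $O((\ln t)^{-1/2})$. So (1) is a schedule with $c(a)=\beta/\Delta(a)^2$. The same is true when the exact gaps are used.

For $z>0$ we have $\phi_a(z)>\mu(a)-z/2$. Hence
$$J_a>\int_0^{2\Delta(a)}\big(\Delta(a)-z/2\big)\,dz=\Delta(a)^2 .$$
Thus $\beta\ge1/2$ implies $\gamma>1/2$, and the first claim follows from Theorem 5.

For the second claim, take two arms with constant losses $1-\Delta$ and $1$. The suboptimal arm has $\phi_a(z)=(1-e^{-z})/z=1-z/2+O(z^2)$, so $J_a/\Delta^2\to1$ as $\Delta\downarrow0$. Hence $\gamma\to\beta<1/2$, and Theorem 5 applies again. ∎

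## 11 Discussion

The results separate three limits. Exploration that follows a schedule, even one based on the true gaps, cannot go below order $(\ln t)^2$. EXP3++ with unrestricted exploration reaches exactly $\sum_a\Delta(a)\ln t/I_a$. The Lai–Robbins bound lies strictly below that. Thus the factors $1/\Delta(a)$ can be refined into divergences, as Seldin and Lugosi asked, but for EXP3++ the divergence cannot be that of kl-UCB. Theorem 2 traces this last obstacle to the loss estimates.

A first open question is the exact limit for estimates centered at a fixed baseline, such as the reduced-variance estimates of Zimmert and Seldin (2021). These can be negative, so the argument of Section 8 does not apply to them as it stands.

A second question concerns finite horizons. We have not tracked how the lower-order terms for rule (2) depend on $K$ and the gaps, and we claim no improvement of the additive term $\tilde O(K/\Delta^3)$. Finally, Theorem 5 does not give the exact order of the regret at the critical value $\gamma=1/2$.

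## Appendix A. Proof of Proposition 3

We drop the arm from the notation. The first argument follows the duality for $\mathrm{KL}_a$ of Honda and Takemura (2010). If $\nu'$ has mean below $\mu^*$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(\nu\|\nu')\ge\mathbb E\ln(1+\lambda^*X)-\ln\int(1+\lambda^*x)\,\nu'(dx)\ge I+\lambda^*\mu^*-\ln(1+\lambda^*\mu^*).$$
The right side does not depend on $\nu'$, and it exceeds $I$ because $\lambda^*\mu^*>0$.

The inequality $\ln(1+z)\ge z-z^2/2$ for $z\ge0$ gives $I\ge\Delta^2/(2\mathbb EX^2)$. Jensen's inequality gives
$$I\le\sup_{\lambda\ge0}\{\ln(1+\lambda\mu)-\lambda\mu^*\}=\int_{\mu^*}^\mu\frac{\mu-x}{\mu x}\,dx\le\frac{\Delta^2}{2\mu^*\mu}.$$

For Bernoulli losses, $G(\lambda)=\mu\ln(1+\lambda)-\lambda\mu^*$. It is maximized at $\lambda^*=\Delta/\mu^*$, which gives the stated formula. In this case $\mathrm{KL}_a$ is the binary divergence between $\mu$ and $\mu^*$. The bounds on the ratio follow by comparing the integrands in
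$$I=\int_{\mu^*}^\mu\frac{\mu-x}x\,dx,\qquad\mathrm{KL}_a=\int_{\mu^*}^\mu\frac{\mu-x}{x(1-x)}\,dx .\qquad∎$$

## Appendix B. Proof of Lemma 7

For a nonempty set $S$ of arms,
$$-\frac1\eta\ln\sum_{b\in S}e^{-\eta L(b)}=\min_\pi\Big\{\langle\pi,L\rangle-\frac{\mathrm{Ent}(\pi)}\eta\Big\},$$
where $\pi$ ranges over distributions on $S$ and $\mathrm{Ent}(\pi)\in[0,\ln K]$ is the entropy. This quantity is at most $\min_{b\in S}L(b)$. Replacing $\eta_t$ by $\eta_{t+1}$ lowers it by an amount between zero and
$$(1/\eta_{t+1}-1/\eta_t)\ln K\le\sqrt{K\ln K/t}.$$

At the fixed rate $\eta_t$, replacing $\tilde L_{t-1}$ by $\tilde L_t$ raises it by
$$-\frac1{\eta_t}\ln\sum_{b\in S}\pi_t(b)e^{-\eta_t\tilde\ell_t^b}\ \ge0,$$
where $\pi_t$ is $\rho_t$ conditioned on $S$. By Jensen's inequality this increment is at most $\langle\pi_t,\tilde\ell_t\rangle$. By $\ln z\le z-1$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$, it is at least $\langle\pi_t,\tilde\ell_t\rangle-\frac{\eta_t}2\langle\pi_t,\tilde\ell_t^{\,2}\rangle$.

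When $S$ is the set of best arms, $\mathbb E_t\langle\pi_t,\tilde\ell_t\rangle=\mu^*$. When $S$ is the set of all arms, unbiasedness and $p_t\ge\rho_t/2$ give
$$\langle\rho_t,\tilde\ell_t\rangle\le2,\qquad\mathbb E_t\langle\rho_t,\tilde\ell_t\rangle=\mu^*+r_t,\qquad\mathbb E_t\langle\rho_t,\tilde\ell_t^{\,2}\rangle\le2K .$$
The one-step bounds follow because $K\eta_t+\sqrt{K\ln K/t}\le\kappa/\sqrt t$.

Finally, the increments of $\Phi_t$ lie in $[-\kappa,2]$, and their conditional means sum to at least $\mu^*t-2\kappa\sqrt t$. The Azuma–Hoeffding inequality gives the tail bound. ∎

## Appendix C. Proof of Lemma 9

Generate the actions so that $a$ is played exactly when an independent uniform variable is at most $p_s(a)$. Then $N_{t-1}(a)$ is at least a sum of independent Bernoulli variables with means $q_s$. Chernoff's bound gives $\mathbb P\{N_{t-1}(a)<Q/2\}\le e^{-Q/8}$.

The successive observed losses of $a$ can be taken from an i.i.d. sequence with law $\nu_a$. By Hoeffding's inequality, the average of $f$ over the first $j$ of them deviates from $\mathbb Ef(X_a)$ by more than $\epsilon$ with probability at most $2e^{-2j\epsilon^2}$. Summing over $j\ge Q/2$ completes the proof. ∎
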